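# The Price of Removing Objective Inconsistency in Heterogeneous Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients do unequal amounts of local work, federated averaging optimizes a surrogate objective, and the gradient of the true objective can stall at a floor $\zeta$. This paper determines how many evaluations of the true objective are needed to go below this floor when all work on the surrogate is free. Let $\varepsilon$ be the target gradient norm, $\Delta$ the initial gap and $\delta$ the smoothness of the difference between the two objectives. Standard methods use $O(N)$ evaluations, where $N=\delta\Delta/\varepsilon^2$. We prove that, once $\varepsilon$ is below a universal fraction of $\zeta$, the optimal number is
$$N\cdot\exp\Big(-\Theta\Big(\frac{\varepsilon}{\zeta}\sqrt{\log N}\Big)\Big)$$
up to constant factors. The lower bound holds for all randomized algorithms, and a deterministic extrapolation method attains it. Thus the floor is free to reach, but a constant-factor improvement can cost $N^{1-o(1)}$ evaluations. As a special case, we determine the complexity of finding stationary points of smooth $\zeta$-Lipschitz functions. On this class, the rate of gradient descent is optimal exactly when $\zeta/\varepsilon=\Omega(\sqrt{\log N})$.

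## 1 Introduction

In federated learning [2], many clients train a shared model on data that stays on their devices. Each client runs a local solver for a while, and a server combines the results. Since devices and datasets differ, some clients complete far more work than others between two aggregations.

**Unequal Local Work Leaves an Error Floor.** Wang et al. [1] showed that this imbalance changes the problem being solved. Plain averaging approaches a stationary point of a surrogate $\widetilde F$ that overweights the clients doing more work. Under bounded dissimilarity, $\|\nabla F-\nabla\widetilde F\|\le\zeta$ for the true objective $F$, and they showed that an error of this order can persist. Their method FedNova restores the correct weights. Progress then depends on the slow clients, whose computations are the scarce resource.

**The Need to Price Consistency.** It is natural to hope that a nearly correct surrogate needs only a few corrections. It reaches gradient norm $\zeta$ with none, so perhaps $\zeta/1000$ needs a bounded number. Existing results leave this open. With
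$$N=\delta\Delta/\varepsilon^2,\qquad \rho=\varepsilon/\zeta,$$
known methods evaluate the true objective $O(N)$ times however small $\zeta$ is. The standard hard instance forces only $\Omega(\min\{N,\rho^{-2}\})$ evaluations. At a fixed fraction of the floor, the gap is between a constant and $N$.

**A Lower Bound Just Below the Floor.** In Section 4 we prove a lower bound of order $N\exp(-C\rho\sqrt{\log N})$. For a fixed small $\rho$ this is $N^{1-o(1)}$. The main obstacle is that a bounded gradient forces long descent paths to be nearly straight, and hence predictable. Our construction lets the algorithm predict the path but limits what prediction can earn.

**Proposed Extrapolation Method FedPex.** In Section 5 we show that the exponential factor is real. FedPex (federated priced extrapolation) tries to skip half of a descent by extending the half already completed. It accepts an imperfect jump when the evaluations saved are worth more than the progress lost. It needs $O(N\exp(-c\rho\sqrt{\log N}))$ evaluations.

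**A Consequence Beyond Federated Learning.** With $\widetilde F=0$, the problem is to find a stationary point of a smooth function with bounded gradient, a common assumption in local and adaptive optimization [15, 16]. The $\Omega(N)$ bound of Carmon et al. [8] applies to this class when $\zeta/\varepsilon\gtrsim\sqrt N$. We extend it to $\zeta/\varepsilon\gtrsim\sqrt{\log N}$ and prove that it fails below this threshold.

## 2 System Model and Prior Work

**The True and Surrogate Objectives.** There are $m$ clients with possibly non-convex objectives $F_i:\mathbb R^d\to\mathbb R$. For probability vectors $p$ and $w$, write
$$F=\sum_i p_iF_i,\qquad \widetilde F=\sum_i w_iF_i,\qquad h=F-\widetilde F .$$
For FedAvg with $\tau_i$ local steps and a small learning rate, $w_i\propto p_i\tau_i$ [1]. Suppose that
$$\sum_i w_i\|\nabla F_i(x)-\nabla\widetilde F(x)\|^2\le\kappa^2\quad\text{for all }x. \tag{1}$$
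This is the dissimilarity condition of [1] for the weights $w$, with multiplicative constant one. As shown there, the Cauchy–Schwarz inequality gives $\|\nabla h\|\le\chi\kappa$, where $\chi^2=\sum_i(p_i-w_i)^2/w_i$. So the floor is $\zeta=\chi\kappa$.

**The Cost Model.** We idealize inconsistent training by giving the algorithm complete knowledge of $\widetilde F$ at no cost. In a *consistent round*, it chooses a point $x$ and receives $F(x)$ and $\nabla F(x)$, and therefore $h(x)$ and $\nabla h(x)$. Only these rounds are counted. The goal is an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla F\|\le\varepsilon$.

This accounting describes one straggler among arbitrarily fast clients exactly (Corollary 2). It also describes a server that holds proxy data.

**The Size of the Floor.** Besides [1], the error caused by biased gradients is studied in [10, 11], and the worst-case bias of local updates on strongly convex problems in [22]. Our question is how much unbiased information is needed to pass the floor.

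**Removing the Floor by Gradient Correction.** SCAFFOLD [3] and FedLin [4] add corrections to local steps. DANE [5] and proxy-based methods [6, 7] optimize a cheap objective with a linear correction. On non-convex problems the latter approach takes $O(N)$ corrections. Our algorithm uses it as its basic step.

**Lower Bounds for Stationary Points.** The closest earlier result is the chain construction of Carmon et al. [8]. A chain with $T$ links has gradients of order $\varepsilon\sqrt T$, so in our setting it gives $\Omega(\min\{N,\rho^{-2}\})$. The same restriction appears in the heterogeneity term of the federated lower bound of Patel et al. [9]. Lower bounds for nonsmooth Lipschitz functions [12] concern a different stationarity criterion. Function values are known to improve on gradient descent in low dimension [13, 14]; our improvement is independent of the dimension.

**Borrowed Techniques.** Applying the parallelogram law at every scale is the classical route to $\sqrt{\log}$ distortion bounds in metric geometry [17, 18]. Our fixed tracks follow the idea of multiscale embeddings [19], and our adaptive tracks resemble token buckets in networking. The smoothing is in the spirit of Lasry and Lions [20]. Hiding a chain by a random rotation follows [8, 21].

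## 3 A Case Study to Demonstrate Why Descent Becomes Predictable

Take $\widetilde F=0$, so that $F$ is $\zeta$-Lipschitz. The usual hard instance makes an algorithm take $T$ orthogonal steps of length $\ell$, each lowering $F$ by $\varepsilon\ell$. The total drop is $\varepsilon\ell T$ over a distance $\ell\sqrt T$. Hence $T\le\rho^{-2}$.

One could instead try a path that bends only enough to defeat extrapolation. This also has a limit.

**Lemma 1 (Long Descent Paths Can Be Extrapolated).** *Let $F$ be $\zeta$-Lipschitz. Suppose that $x_0,\dots,x_{2^J}$ satisfy $\|x_{t+1}-x_t\|\le\ell$ and $F(x_{t+1})\le F(x_t)-\varepsilon\ell$. Suppose also that $F(2x_c-x_a)\ge F(x_c)$ for every dyadic interval $[a,b]$ of length at least two, with midpoint $c$. Then $J\le4/\rho^2$.*

The proof is in Appendix A. The lemma suggests a change of behavior at $\rho\sqrt{\log N}\approx1$. It does not say how much can be saved beyond that point. A jump may land off the path, at a place where the descent has to start again in a new direction. The next two sections quantify this effect from both sides.

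## 4 New Lower Bound for Removing Objective Inconsistency

### 4.1 Main Result for Smooth Non-Convex Functions

Throughout, $\widetilde F$ is continuously differentiable and the initial point is $0$.

**Assumption 1 (Smoothness).** $\nabla h$ is $\delta$-Lipschitz.

**Assumption 2 (Bounded Initial Gap).** $F(0)-\inf F\le\Delta$.

**Assumption 3 (Bounded Inconsistency).** $\|\nabla h(x)\|\le\zeta$ for all $x$.

**Theorem 1 (The Cost of Going Below the Floor).** *There are universal constants $c,C>0$ with the following property. Let $N\ge2$ and $\rho\le c$. Consider any randomized algorithm that uses fewer than*
$$\big\lfloor cN\exp\big(-C\rho\sqrt{\log N}\big)\big\rfloor$$
*consistent rounds. In sufficiently high dimension, there is an instance satisfying Assumptions 1–3, with $\widetilde F=0$, on which its output $\hat x$ has $\|\nabla F(\hat x)\|\ge2\varepsilon$ with probability at least $0.99$.*

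The hard instance can be produced by any mismatch of aggregation weights.

**Corollary 1 (Every Weight Mismatch Is Hard).** *Let $p\ne w$ be probability vectors with all $w_i>0$, and let $\zeta=\chi\kappa$. The instance in Theorem 1 arises from client objectives that satisfy (1). The bound remains valid if each consistent round returns every client's value and gradient.*

**Discussion:** Any stationary point of $\widetilde F$ is $\zeta$-stationary for $F$ and costs no consistent round. By Theorem 1, reaching $c\zeta$ can cost $N^{1-o(1)}$ rounds. So no bound depending only on $\zeta/\varepsilon$ is possible, and neither is a bound of the form $C(\rho)N^{0.99}$.

**Relation to Previous Results.** For $\rho\lesssim N^{-1/2}$, Theorem 1 recovers the bound $\Omega(N)$ of [8]. It gives the same bound on the much wider range $\rho\lesssim(\log N)^{-1/2}$.

### 4.2 Key Elements of the Construction

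Lemma 1 rules out a single unpredictable path. We use a branching family of paths, with one branch for each way of mixing small steps and jumps. Every path moves along several tracks at once, and each track occasionally switches to a new hidden direction.

1. **Adaptive tracks.** There are $K$ of these, and they produce all the descent. Track $k$ earns $2^k$ units of length per round and spends its savings whenever it switches direction. A slow path therefore has long straight pieces, as a bounded gradient requires. Yet no pattern of jumps earns more than $O(2^K)$ per round.
2. **Fixed tracks.** There are $J\approx\log N$ of these, one for each length scale. They supply the displacement needed when an adaptive track switches often.
3. **Sharing the fixed tracks.** At any given speed, adaptive tracks that earn much faster are nearly straight, and those that earn much more slowly contribute a geometric series. So the fixed tracks only have to cover the descent of $O(1)$ adaptive tracks.

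With a target gradient of order one, the Lipschitz constant is $O(1+\sqrt J/K)$. Taking $K\approx\rho\sqrt J$ gives Theorem 1. Appendix B proves this and converts the family into one smooth function.

## 5 FedPex: Proposed Priced Extrapolation Algorithm

FedPex repeatedly calls a recursive routine. Besides a depth $j$ and a starting point $x$, the routine receives a *price* $\nu$, which is the decrease in $F$ that one consistent round is considered to be worth. The parameters are
$$J=\lceil\tfrac12\log_2N\rceil,\qquad b=\frac{\rho}{17\sqrt J},\qquad g=\frac{\varepsilon^2}{36\delta},\qquad \nu_*=\frac g6e^{bJ/2},$$
$$\alpha_j=\frac{\delta}{2^{j+2}},\qquad A_j=2^j\Big(g-\frac{4jb^2\zeta^2}{\delta}\Big),\qquad B_j=\sum_{i=0}^j(2-b)^i .$$

**Algorithm 1 (FedPex).** Starting from $x=0$, repeatedly replace $x$ by the point returned by $\mathrm{Descend}(J,x,\nu_*)$. The routine $\mathrm{Descend}(j,x,\nu)$ returns a point and the number of rounds it used.

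*If $j=0$:*

1. Run a consistent round at $x$. Let $y$ minimize $\widetilde F(y)+\langle\nabla h(x),y\rangle+\delta\|y-x\|^2$.
2. If $\|y-x\|\le\varepsilon/(3\delta)$, stop the whole algorithm and output $y$. Otherwise return $(y,1)$.

*If $j\ge1$:*

1. Compute $(y_1,n_1)=\mathrm{Descend}(j-1,x,\nu)$.
2. Run a consistent round at $z=2y_1-x$. Let $\hat y$ minimize
$$\Phi(y)=\widetilde F(y)+h(z)+\zeta\|y-z\|+\alpha_j\|y-x\|^2 .$$
3. If $F(x)-\Phi(\hat y)\ge A_j-\nu B_j+\nu(n_1+1)$, return $(\hat y,n_1+1)$.
4. Otherwise compute $(y_2,n_2)=\mathrm{Descend}(j-1,y_1,(1-b)\nu)$ and return $(y_2,n_1+n_2+1)$.

The value $F(x)$ in step 3 is known from the first round of the call.

An accepted jump saves the second half of the work. A rejected jump is also useful: if the second half is expensive, it must end far from $z$. The path has then bent, so its endpoints are closer together. This gain pays for running the second half at a lower price. The discounts compound over the levels of the recursion.

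**Convergence Analysis.** The guarantee holds for every surrogate.

**Theorem 2 (Convergence of FedPex to a Consistent Solution).** *Under Assumptions 1–3, with $N\ge2$ and $\rho\le1$, FedPex outputs an $\varepsilon$-stationary point of $F$ after at most*
$$220\,N\exp\big(-\rho\sqrt{\log N}/41\big)$$
*consistent rounds.*

Let $Q$ be the smallest number of consistent rounds with which some algorithm succeeds with probability at least $1/2$ on all instances in all dimensions. Theorems 1 and 2 together give the main result.

**Theorem 3 (The Price of Consistency).** *For $N\ge2$ and $\rho\le c$,*
$$\big\lfloor cN e^{-C\rho\sqrt{\log N}}\big\rfloor\;\le\;Q\;\le\;220\,Ne^{-\rho\sqrt{\log N}/41}. \tag{2}$$

**Work on the Surrogate.** The two subproblems involve only $\widetilde F$ and known terms. They are strongly convex when $\widetilde F$ is convex. When $\widetilde F=0$, the first is a gradient step and the second projects $z$ onto the ball of radius $\zeta/(2\alpha_j)$ around $x$. For a non-convex surrogate they require global minimization, which the cost model allows but which need not be efficient.

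**Two Special Cases.** The first concerns ordinary communication rounds under extreme differences in speed.

**Corollary 2 (One Straggler).** *Let all $F_i$ be $L$-smooth. Suppose that client $1$, of weight $p_1\in(0,1)$, computes one value and gradient per round, while the other clients have unlimited computation and communication. Let $\widetilde F$ be their normalized weighted average, and assume $\|\nabla F_1-\nabla\widetilde F\|\le\kappa$. Under Assumption 2, the optimal number of rounds obeys Theorem 3, with $440$ in place of $220$, for*
$$N=p_1L\Delta/\varepsilon^2,\qquad\rho=\varepsilon/(p_1\kappa).$$

**Corollary 3 (Smooth Lipschitz Optimization).** *The number of value and gradient queries needed to find an $\varepsilon$-stationary point of an $L$-smooth, $\zeta$-Lipschitz function with initial gap $\Delta$ obeys Theorem 3 with $N=L\Delta/\varepsilon^2$. As $N\to\infty$ with $\varepsilon\le\zeta$, it is $\Theta(N)$ if and only if $\zeta/\varepsilon=\Omega(\sqrt{\log N})$.*

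## 6 Concluding Remarks

A surrogate whose gradient is uniformly close to the true gradient gives a coarse solution for free. We have shown that this closeness is worth much less afterwards. At a fixed small fraction of the floor it saves a factor $\exp(\Theta(\sqrt{\log N}))$, which exceeds every power of $\log N$ but is smaller than every power of $N$. Below $\zeta/\sqrt{\log N}$ it saves at most a constant factor.

The results have limits. The constants in the two exponents of (2) do not match, and the lower bound does not cover $c<\rho<1$. The gain of FedPex is asymptotic, and we make no claim about its practical speed. We also use exact values and gradients; matching bounds under stochastic noise are left open.

## A Proof of Lemma 1: Predictability of Descent Paths

Consider a dyadic interval $[a,b]$ of length $2^j$ with midpoint $c$, and put $D=\|x_b-(2x_c-x_a)\|$. The hypotheses give
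$$\zeta D\ge F(2x_c-x_a)-F(x_b)\ge\varepsilon\ell2^{j-1}.$$
By the parallelogram law,
$$\|x_b-x_a\|^2=2\|x_c-x_a\|^2+2\|x_b-x_c\|^2-D^2 .$$
Let $R_j$ be the largest value of $\|x_b-x_a\|^2/(\ell2^j)^2$ over dyadic intervals of length $2^j$. Then $R_0\le1$ and $R_j\le R_{j-1}-\rho^2/4$. Since $R_J\ge0$, we get $J\le4/\rho^2$. ∎

## B Proof of Theorem 1: The Cost of Going Below the Floor

### B.1 Preliminaries

Notation is local to this appendix. Fix integers $T,K\ge1$ and set
$$J=K+2+\lceil\log_2T\rceil,\qquad G=6+\frac{8\sqrt J}{K},\qquad M=2^{K+1}T,\qquad\beta=\frac1{50}.$$
Note that $2^{J-1}\ge M$.

For $x\in\mathbb R^T$, the vector $x_{\le s}$ keeps the first $s$ coordinates and sets the others to zero, and $x_{>s}=x-x_{\le s}$. Inequalities, maxima, positive parts and the product $\odot$ of vectors are taken coordinatewise. All constants in $O(\cdot)$ are universal.

We first build a function to be maximized, and change its sign in Section B.5.

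### B.2 A Family of Descent Histories

A *history* of length $n\in\{0,\dots,T\}$ is a sequence $\pi=(\pi_1,\dots,\pi_n)$ of positive integers. It describes a walk on the half-line. Step $t$ starts at $z_t=\pi_1+\dots+\pi_{t-1}$ and crosses the *cell* $[z_t,z_{t+1})$.

There are $J$ fixed tracks, indexed by $j=0,\dots,J-1$, and $K$ adaptive tracks, indexed by $k=1,\dots,K$. Each track carries disjoint segments. At step $t$, every track with no segment containing $z_t$ *opens* a segment $[z_t,z_t+\ell)$, whose length is chosen as follows.

- On fixed track $j$, $\ell=2^j$.
- On adaptive track $k$, $\ell=2^k(t-t')$. Here $t'$ is the step of that track's previous opening, or $0$ if there was none.

Segments start only at the beginning of a cell, so each cell meets exactly one segment of each track.

The *used length* of a segment is the length of its intersection with $[0,z_{n+1})$. Let $v_{t,j}$ and $u_{t,k}$ be the used lengths of the segments opened at step $t$ on fixed track $j$ and adaptive track $k$. They are zero if no segment was opened. Define a point $x(\pi)\in\mathbb R^T$ and a value $\Psi(\pi)$ by
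$$x_t(\pi)=\Big(1+\frac1J\sum_jv_{t,j}^2+\frac1K\sum_ku_{t,k}^2\Big)^{1/2}\quad(t\le n),\qquad \Psi(\pi)=\frac1K\sum_{t,k}u_{t,k},$$
with $x_t(\pi)=0$ for $t>n$.

The segments of adaptive track $k$ have total length at most $2^kT$. Therefore
$$0\le\Psi(\pi)\le\sum_{t,k}u_{t,k}\le M. \tag{3}$$
All used lengths are bounded integers, so only finitely many arrays $(u,v)$ occur.

We use two operations on histories.

- The *extension* $\pi^+$ appends the entry $1$.
- The *truncation* $\pi|s$ is $(\pi_1,\dots,\pi_{s-1},\pi_s+\dots+\pi_n)$ for $1\le s\le n$, and $\pi|0$ is empty. It replaces the rest of the walk by one jump.

Note that $(\pi|s)|r=\pi|r$ for $r\le s$.

**Lemma 2.** *Let $\pi$ have length $n$.*

*(a) If $n<T$, then $\Psi(\pi^+)=\Psi(\pi)+1$ and $\|x(\pi^+)-x(\pi)\|\le2$.*

*(b) If $s<n$, then $x(\pi|s)=x(\pi)_{\le s}$ and*
$$\Psi(\pi)-\Psi(\pi|s)\le\min\big\{G\|x(\pi)_{>s}\|,\ \|x(\pi)_{>s}\|^2\big\}.$$

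**Proof.** (a) The new cell has length one. On each track, exactly one used length therefore increases, and it increases by one. This gives the value.

The coordinate $x_t$ is the norm of the block $(1,v_{t,\cdot}/\sqrt J,u_{t,\cdot}/\sqrt K)$, and the concatenation of all blocks moves by $\sqrt3$. The reverse triangle inequality gives the distance bound.

(b) For $s\ge1$, truncation preserves $z_1,\dots,z_s$ and the endpoint of the walk. So it preserves the segments opened up to step $s$, together with their used lengths. For every $s\ge0$ we thus have $x(\pi|s)=x(\pi)_{\le s}$ and
$$\Psi(\pi)-\Psi(\pi|s)=\frac SK,\qquad S:=\sum_{t>s}\sum_ku_{t,k}.$$
For $t\le n$ we have $\frac1K\sum_ku_{t,k}\le x_t\le x_t^2$. This proves the quadratic bound.

For the linear bound, let $m_k=\max_{t>s}u_{t,k}$ and $v=\max_{t>s,\,j}v_{t,j}$. We will show that
$$S\le6\sum_km_k+8v. \tag{4}$$
This suffices, because $\sum_km_k\le K\|x_{>s}\|$ by Cauchy–Schwarz, and $v\le\sqrt J\|x_{>s}\|$.

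Let $t^*\in(s,n]$ index a longest cell among the steps after $s$. For a set $I\subseteq(s,n]$ of steps, put $Z(I)=\sum_{t\in I\setminus\{t^*\}}\pi_t$. Write $Z=Z((s,n])$.

*Step 1: adaptive tracks.* Let $t_k$ be the second-to-last step in $(s,n]$ at which track $k$ opens a segment. Put $t_k=s$ if there are fewer than two such steps.

Among the segments opened after $s$, the first and the last each have used length at most $m_k$. The lengths of those in between telescope. Hence
$$\sum_{t>s}u_{t,k}\le2m_k+2^k(t_k-s). \tag{5}$$

Now let $s\le a<t_k$. The segments opened on track $k$ during $(a,t_k]$ have total length at least $2^k(t_k-a)$. They are fully used, since another opening follows them. The last has length at most $m_k$. The others lie in the cells indexed by $(a,t_k]$, and they occupy at most $m_k$ of cell $t^*$. Therefore
$$2^k(t_k-a)\le Z((a,t_k])+2m_k. \tag{6}$$

Put $a_k=\max\{s,t_{k+1},\dots,t_K\}$. The interval $(a_k,t_k]$ consists of the steps $t>s$ for which $k$ is the largest index with $t_k\ge t$. These intervals are disjoint. Counting step by step, and using $\sum_{k'\le k}2^{k'}\le2\cdot2^k$ and then (6), we obtain
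$$\sum_k2^k(t_k-s)\le2\sum_k2^k(t_k-a_k)_+\le2Z+4\sum_km_k .$$
Together with (5), this gives $S\le6\sum_km_k+2Z$.

*Step 2: fixed tracks.* Track $0$ opens at every step, so $v\ge1$. This proves (4) when $Z<2$.

Suppose that $Z\ge2$. Let $t>s$ be the first index with $z_t-z_{s+1}\ge Z/2$. Then $z_t-z_{s+1}<Z/2+\pi_{t^*}$, so $z_{n+1}-z_t>Z/2$. In particular $t\le n$.

Take the largest $j\le J-1$ with $2^j\le Z/2$. The segment of fixed track $j$ containing $z_t$ lies inside $[z_{s+1},z_{n+1})$. It was therefore opened after step $s$ and is fully used, so $v\ge2^j$.

If $j<J-1$, then $Z\le4v$ and (4) follows from Step 1. If $j=J-1$, then $v\ge M\ge S$ by (3). ∎

### B.3 Extending the Values to a Lipschitz Function

Define
$$\omega(r)=2(r-\tfrac12)_+\min\{G,\ r+\tfrac12\},\qquad r\ge0 .$$
It vanishes on $[0,\frac12]$ and satisfies $\omega(r)\ge\min\{Gr,r^2\}$ for $r\ge1$. Also $0\le\omega'(r)\le4\min\{G,r\}$ almost everywhere. Thus $\omega$ is $4G$-Lipschitz, and $P\mapsto\omega(\sqrt P)$ is $2$-Lipschitz.

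For a history $\pi$ of length $n$ and a point $y\in\mathbb R_+^T$, put $e_r=\|((x(\pi)-y)_+)_{\le r}\|$. Define the *pieces*
$$P_r^\pi(y)=\Psi(\pi|r)-8Ge_r+\omega(\|y_{>r}\|)\quad(0\le r<n),\qquad P_n^\pi(y)=\Psi(\pi)-8Ge_n .$$
Let
$$V_\pi=\min_{r\le n}P_r^\pi,\qquad V=\max_\pi V_\pi .$$
The maximum involves only finitely many distinct functions.

For $r<n$ we have $\|x(\pi)_{>r}\|\ge1$, so Lemma 2(b) gives $\Psi(\pi)-\Psi(\pi|r)\le\omega(\|x(\pi)_{>r}\|)$. Also $\|x(\pi)_{>r}\|\le\|y_{>r}\|+e_n$. Hence
$$P_r^\pi(y)\ge\Psi(\pi)-4Ge_n-8Ge_r\qquad(0\le r\le n). \tag{7}$$
In particular, $V_\pi(y)=\Psi(\pi)$ whenever $y\ge x(\pi)$.

**Lemma 3.** *The function $V$ has the following properties on $\mathbb R_+^T$.*

*(a) It is $9G$-Lipschitz and takes values in $[0,M]$. For some $R_0$, clipping all coordinates at $R_0$ does not change it.*

*(b) $V(y)\le V(y_{\le s})+2\|y_{>s}\|^2$ for every $s$.*

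*(c) If $s<T$ and $\|y_{>s}\|\le\frac12$, then at least one of the following holds.*

- *(c1) There is a unit vector $D\ge0$ with $V(y+\lambda D)\ge V(y)+4G\lambda$ for all small $\lambda>0$.*
- *(c2) There is $D\ge0$, supported on the first $s+1$ coordinates, with $\|D\|\le2$ and $V(y+D)\ge V(y)+1$.*

**Proof.** (a) Each piece is the sum of an $8G$-Lipschitz function of $y_{\le r}$ and a $4G$-Lipschitz function of $y_{>r}$, and $\sqrt{80}<9$. The empty history gives $V\ge0$. The last piece and (3) give $V\le M$.

Choose $R_0$ larger than every $x_t(\pi)$ and such that $\omega(R_0)\ge M$. Clipping preserves each $e_r$. If it changes a piece, that piece is at least $P_n^\pi$ both before and after. So the minimum is unchanged.

(b) Let $\pi'=\pi|s$ if $n>s$, and $\pi'=\pi$ otherwise. Since $\omega(\sqrt{\cdot})$ is $2$-Lipschitz, every piece of $\pi'$ satisfies
$$P_r^{\pi'}(y_{\le s})\ge P_r^\pi(y)-2\|y_{>s}\|^2 .$$
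Take the minimum over $r$ and then the maximum over $\pi$.

(c) Choose $\pi$ with $V_\pi(y)=V(y)$. If $n>s$, then $\omega(\|y_{>s}\|)=0$ shows that the pieces of $\pi|s$ at $y$ are among those of $\pi$. So $\pi|s$ is also a maximizer, and we may assume $n\le s$.

Suppose that $e_n>0$, and let $D=(x(\pi)-y)_+/e_n$. Moving by $\lambda D$ with $\lambda\le e_n$ multiplies every $e_r$ by $1-\lambda/e_n$ and decreases no $\omega$ term. A piece attaining the minimum is at most $\Psi(\pi)-8Ge_n$, so (7) gives $e_r\ge e_n/2$ for that piece. It therefore increases by at least $4G\lambda$. The other pieces do not matter for small $\lambda$. This proves (c1).

If $e_n=0$, then $y\ge x(\pi)$ and $V(y)=\Psi(\pi)$. Take $D=(x(\pi^+)-y)_+$. Lemma 2(a) gives $\|D\|\le2$ and $V(y+D)\ge\Psi(\pi^+)=V(y)+1$. This proves (c2). ∎

### B.4 Smoothing Without Creating Stationary Points

Ordinary smoothing of $V$ could create stationary points where different histories tie. We avoid this by taking a concave envelope in the *squared* coordinates. Define
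$$\mathcal Q=\{q:0\le q_1\le\dots\le q_T\le3\},\qquad\varphi(a)=a+a^2/3,$$
$$\Gamma(q)=\max_{y\in[0,R_0]^T}\Big\{V(y)-\sum_tq_ty_t^2\Big\},\qquad U(\xi)=\min_{q\in\mathcal Q}\Big\{\Gamma(q)+\sum_t\varphi(q_t)\xi_t^2\Big\}. \tag{8}$$
The function $\Gamma$ is convex and nonnegative. By Lemma 3(a), for $q\in\mathcal Q$ a maximizer over the box also maximizes over $\mathbb R_+^T$. On $[0,3]$ we have $a\le\varphi(a)\le2a$ and $1\le\varphi'(a)\le3$.

**Lemma 4.** *Let $q$ be optimal at $\xi$ in (8).*

*(a) $U$ is differentiable, with $\nabla U(\xi)=2\varphi(q)\odot\xi$, and this gradient is $90$-Lipschitz.*

*(b) $0\le U\le M$, $\langle\nabla U(\xi),\xi\rangle\le2M$ and $\|\nabla U(\xi)\|\le18G$.*

*(c) If $\beta\le\|\xi_{>s}\|\le6\beta$ for some $s<T$, then $\|\nabla U(\xi)\|\ge1/104$.*

**Proof.** (a) Let $q'$ be optimal at $\xi'$, and put $S^2=\sum_t(\xi_t^2+\xi_t'^2)(q_t-q_t')^2$. The objective in (8) is a convex function of $q$ plus $\frac13\sum_t\xi_t^2q_t^2$. Adding the two resulting quadratic growth inequalities gives
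$$\frac{S^2}3\le\sum_t\big(\varphi(q_t')-\varphi(q_t)\big)(\xi_t^2-\xi_t'^2)\le3\sqrt2\,S\,\|\xi-\xi'\| .$$
So $S\le13\|\xi-\xi'\|$, and
$$\|2\varphi(q)\odot\xi-2\varphi(q')\odot\xi'\|\le6S+12\|\xi-\xi'\|\le90\|\xi-\xi'\| .$$
In particular, $2\varphi(q)\odot\xi$ does not depend on the optimal $q$. Danskin's theorem identifies it with $\nabla U(\xi)$.

(b) The first two claims follow from $\Gamma\ge0$ and $\Gamma(0)\le M$.

For the third, take $\lambda>0$ and $q'_t=q_t/(1+\lambda q_t)$, so that $q'\in\mathcal Q$. For any $y\ge0$, the point $y'_t=y_t/(1+\lambda q_t)$ satisfies
$$\sum_tq'_ty_t^2=\sum_tq_ty_t'^2+\|y-y'\|^2/\lambda .$$
Since $V$ is $9G$-Lipschitz, it follows that $\Gamma(q')\le\Gamma(q)+81G^2\lambda/4$. Using the optimality of $q$ and letting $\lambda\to0$ gives $\sum_t\varphi'(q_t)q_t^2\xi_t^2\le81G^2/4$. Hence $\|\nabla U(\xi)\|\le4\|q\odot\xi\|\le18G$.

(c) Put $\gamma=\|q\odot\xi\|\le\|\nabla U(\xi)\|/2$. The subgradients of $\Gamma$ at $q$ are the convex combinations of the vectors $-y\odot y$ over maximizers $y$. So the optimality condition for $q$ provides a random maximizer $Y$ such that
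$$\sum_t\big(\varphi'(q_t)\xi_t^2-\mathbb EY_t^2\big)(q'_t-q_t)\ge0\quad\text{for all }q'\in\mathcal Q. \tag{9}$$

The indices with $q_t=3$ form a suffix. By Lemma 3(b), every maximizer vanishes on that suffix. For small $\lambda>0$, both
$$q'_t=q_t+\lambda\,\mathbf 1\{t>s,\ q_t<3\}\qquad\text{and}\qquad q'_t=q_t+\lambda q_t^2\,\mathbf 1\{q_t<3\}$$
define points of $\mathcal Q$. Substituting them into (9) gives
$$\mathbb E\|Y_{>s}\|^2\le3\|\xi_{>s}\|^2\le108\beta^2<\tfrac1{16},\qquad\mathbb E\|q\odot Y\|^2\le3\gamma^2 .$$
By Markov's inequality, the events $\|Y_{>s}\|>\frac12$ and $\|q\odot Y\|>2\gamma$ have total probability less than one. So some maximizer $y$ has $\|y_{>s}\|\le\frac12$ and $\|q\odot y\|\le2\gamma$.

Apply Lemma 3(c) to this $y$. In case (c1), maximality gives $4G\le2\langle q\odot y,D\rangle\le4\gamma$. In case (c2), it gives
$$1\le2\langle q\odot y,D\rangle+\sum_tq_tD_t^2\le8\gamma+4q_{s+1}.$$
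Since $q$ is nondecreasing, $\beta q_{s+1}\le q_{s+1}\|\xi_{>s}\|\le\gamma$. In both cases $\gamma\ge1/208$. ∎

### B.5 Revealing One Coordinate at a Time

Fix two smooth functions on $\mathbb R$.

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,\beta]$ and to $4\beta$ on $[2\beta,\infty)$.
- $\sigma$ is nonincreasing, equal to $1$ on $(-\infty,2\beta]$ and to $0$ on $[1,\infty)$, with $|\sigma'|\le2$.

For $x\in\mathbb R^T$, with the convention $x_0=1$, define
$$\eta_t(x)=x_t+\psi(x_{t-1})\sigma(x_t)-\beta,\qquad\xi(x)=\eta(x)_+ .$$
Let $H(r)=r^2/2$ for $r\le1$ and $H(r)=r-\frac12$ for $r\ge1$. Set
$$f(x)=-U(\xi(x))+H\big(\|(-x-\beta\mathbf 1)_+\|\big).$$

**Lemma 5.** *The function $f$ has the following properties.*

*(a) It is $O(1)$-smooth and $G_1$-Lipschitz with $G_1=O(G)$. Also $f(0)\le0$ and $-M\le f(x)\le\|x\|$.*

*(b) If $|x_t|<\beta$ for all $t\ge i$, then $f(x)=f(x_{\le i})$.*

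*(c) If $x_T<2\beta$, then $\|\nabla f(x)\|\ge c_1:=1/208$.*

*(d) $\langle\nabla f(x),x\rangle\ge-M_1$, where $M_1=TG_1+4M$.*

**Proof.** Write $g=\nabla U(\xi(x))$. By Lemma 4(a), $0\le g_t\le12\xi_t$.

(a) Since $\partial_tU$ vanishes when $\xi_t=0$, the map $\eta\mapsto U(\eta_+)$ has the $90$-Lipschitz gradient $\nabla U(\eta_+)$. For the same reason, the $H$ term is $1$-smooth. It is also $1$-Lipschitz.

The Jacobian of $\eta$ is bidiagonal with bounded entries, which gives the Lipschitz bound. For smoothness it remains to bound $\sum_tg_t\nabla^2\eta_t$. If $\nabla^2\eta_t\ne0$, then $x_t\le1$, so $g_t\le13$. The sum is therefore tridiagonal with bounded entries.

The bounds on the values follow from Lemma 4(b).

(b) For $t>i$ we have $\psi(x_{t-1})=0$, so $\xi_t=0$. These coordinates do not contribute to the $H$ term either.

(c) We have $\partial_t\eta_t\ge1-8\beta\ge\frac12$ and $\partial_t\eta_{t+1}\ge0$. So both terms of $f$ have coordinatewise nonpositive gradients, and $\|\nabla f\|\ge\|g\|/2$.

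If some $x_t\le-2\beta$, the $H$ term alone has gradient norm at least $\beta$.

Otherwise, let $r\in\{0,\dots,T-1\}$ be the last index with $x_r\ge2\beta$. Then $\xi_{r+1}\ge\beta$, and $\xi_t\le5\beta$ for all $t>r$. The last index $s$ with $\|\xi_{>s}\|\ge\beta$ therefore satisfies $r\le s<T$ and $\|\xi_{>s}\|\le6\beta$. Now apply Lemma 4(c).

(d) Coordinates with $x_t\le0$ contribute nonnegatively. Those with $0<x_t\le1$ contribute at least $-G_1$ each. If $x_t>1$, then $\partial_tf=-g_t$ and $x_t\le2\xi_t$. By Lemma 4(b), these last coordinates contribute at least $-4M$ in total. ∎

### B.6 Hiding the Coordinates from Randomized Algorithms

Put
$$\Lambda=G_1+7,\qquad\lambda=\frac{c_1^2}{4M_1},\qquad R=\max\{M,\Lambda/\lambda\}.$$
Let $W\ge0$ be the radial function on $\mathbb R^d$ with $W(0)=0$ and $\nabla W(X)=\min\{\lambda,\Lambda/\|X\|\}X$. Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\theta'|\le2$.

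For a $d\times T$ matrix $\mathsf O$ with orthonormal columns $o_1,\dots,o_T$, define
$$f_{\mathsf O}(X)=\theta(\|X\|/R)\,f(\mathsf O^\top X)+W(X).$$

**Regularity.** On the ball $\|X\|\le2R$ we have $|f(\mathsf O^\top X)|\le3R$. So the first term has gradient norm at most $G_1+6$. The cutoff adds $O((G_1+1)/R)=O(1)$ to its smoothness constant. Thus, for a universal $C_1$, the function $f_{\mathsf O}$ is $C_1$-smooth and $C_1G$-Lipschitz. Also $f_{\mathsf O}(0)-\inf f_{\mathsf O}\le M$.

**Large gradients.** If $\|X\|\ge R$, then $\|\nabla f_{\mathsf O}(X)\|\ge\Lambda-(G_1+6)=1$. If $\|X\|<R$ and $|\langle o_T,X\rangle|<\beta$, then Lemma 5(c) and (d) give
$$\|\nabla f_{\mathsf O}(X)\|^2\ge c_1^2-2\lambda M_1=c_1^2/2 .$$
In both cases,
$$\|\nabla f_{\mathsf O}(X)\|\ge c_2:=1/300. \tag{10}$$

**Slow discovery.** Draw $\mathsf O$ uniformly at random. Consider an algorithm with queries $X_1,\dots,X_{T-1}$ and output $X_T$, and fix its internal randomness. An algorithm with fewer queries can be padded.

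Simulate it by answering query $i$ with the function $f_{\mathsf O}^{(i)}$, in which $\mathsf O^\top X$ is replaced by $(\mathsf O^\top X)_{\le i}$. In this simulation, $X_i$ depends only on $o_1,\dots,o_{i-1}$. Given these vectors, each $o_t$ with $t\ge i$ is uniform on the unit sphere of their orthogonal complement. The conditional second moment of $\langle o_t,X_i\rangle$ is thus at most $\|X_i\|^2/(d-T)$.

By Chebyshev's inequality and a union bound, with probability at least $1-9R^2T^2/(\beta^2(d-T))$, every $i\le T$ satisfies
$$\|X_i\|>3R\qquad\text{or}\qquad|\langle o_t,X_i\rangle|<\beta\ \text{ for all }t\ge i .$$
Choose $d$ so that this probability is at least $0.99$.

On this event, the cutoff and Lemma 5(b) show that $f_{\mathsf O}^{(i)}=f_{\mathsf O}$ near $X_i$. By induction, the simulation coincides with the real run, and (10) holds at $X_T$. Averaging over the internal randomness, we find a fixed $\mathsf O$ for which (10) holds at the output with probability at least $0.99$.

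### B.7 Final Results

Set $\widetilde F=0$ and $F(X)=A\,f_{\mathsf O}(X/\ell)$, where
$$\ell=\frac{2C_1\varepsilon}{c_2\delta},\qquad A=\frac{4C_1\varepsilon^2}{c_2^2\delta}.$$
Then Assumption 1 holds, and (10) becomes $\|\nabla F\|\ge2\varepsilon$. For universal constants $c_3,c_4\in(0,1)$, Assumptions 2 and 3 hold provided that
$$T\le c_3N2^{-K}\qquad\text{and}\qquad G\le c_4/\rho .$$

Let $\rho\le c_4/44$, and choose
$$K=\big\lceil16\rho\sqrt{\log_2N}/c_4\big\rceil,\qquad T=\lfloor c_3N2^{-K}\rfloor .$$
For suitable universal $c$ and $C$, this $T$ is at least $\lfloor cN\exp(-C\rho\sqrt{\log N})\rfloor$. If $T=0$, there is nothing to prove. Otherwise $J\le K+3+\log_2N$, so $\sqrt J\le2K+\sqrt{\log_2N}$. Hence
$$G\le22+\frac{8\sqrt{\log_2N}}K\le\frac{c_4}\rho .$$
Section B.6 now applies to every algorithm with fewer than $T$ rounds. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2: Convergence of FedPex

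### C.1 Preliminaries

We use the notation of Section 5. Since $F$ is bounded below and $h$ is Lipschitz, $\widetilde F$ decreases at most linearly. Both subproblems therefore have minimizers.

Define the progress at depth $j$ by
$$W_j(x,y)=F(x)-F(y)-\alpha_j\|y-x\|^2 .$$
The parameters satisfy
$$\alpha_{j-1}=2\alpha_j,\qquad2A_{j-1}-A_j=\frac{b^2\zeta^2}{\alpha_j},\qquad B_j=(2-b)B_{j-1}+1. \tag{11}$$

### C.2 Bounding the Progress of One Call

**Lemma 6.** *Let $\nu\ge0$. If $\mathrm{Descend}(j,x,\nu)$ stops the algorithm, its output is $\varepsilon$-stationary. If it returns $(y,n)$, then*
$$W_j(x,y)\ge A_j-\nu B_j+\nu n. \tag{12}$$

**Proof.** We use induction on $j$.

*Depth zero.* The optimality condition for $y$ gives
$$\nabla F(y)=\nabla h(y)-\nabla h(x)-2\delta(y-x).$$
So $\|\nabla F(y)\|\le3\delta\|y-x\|$, which justifies the stopping rule.

Comparing the subproblem's values at $y$ and $x$, and using Assumption 1, gives $F(y)\le F(x)-\frac\delta2\|y-x\|^2$. If the call returns, then
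$$W_0(x,y)\ge\frac\delta4\|y-x\|^2\ge g .$$
This is (12), since $A_0=g$ and $B_0=n=1$.

*Accepted jump.* Let $j\ge1$. Assumption 3 gives, for every $y$,
$$W_j(x,y)-2\zeta\|y-z\|\;\le\;F(x)-\Phi(y)\;\le\;W_j(x,y). \tag{13}$$
If the jump is accepted, (12) follows from the right inequality.

*Rejected jump.* Let $\vartheta=A_j-\nu B_j+\nu(n_1+1)$ be the acceptance threshold, and put
$$X=W_j(x,y_2)-\vartheta,\qquad D=\|y_2-z\| .$$
We must show that $X\ge\nu n_2$.

Since $\hat y$ minimizes $\Phi$, rejection implies $F(x)-\Phi(y_2)<\vartheta$. By (13),
$$X<2\zeta D. \tag{14}$$
The parallelogram law gives
$$W_j(x,y_2)=W_{j-1}(x,y_1)+W_{j-1}(y_1,y_2)+\alpha_jD^2 .$$
Apply the induction hypothesis with the prices $\nu$ and $(1-b)\nu$, and use (11). We obtain
$$X\ge(1-b)\nu n_2+\frac{b^2\zeta^2}{\alpha_j}+\alpha_jD^2\ge(1-b)\nu n_2+2b\zeta D\ge(1-b)\nu n_2+bX ,$$
where the last step uses (14). Dividing by $1-b$ gives $X\ge\nu n_2$. ∎

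### C.3 Final Results

We have $4Jb^2\zeta^2/\delta=4\varepsilon^2/(289\delta)\le g/2$, so $A_J\ge2^{J-1}g$. Since $b\le1/17$,
$$B_J\le\frac{(2-b)^{J+1}}{1-b}\le3\cdot2^Je^{-bJ/2}.$$
Hence $\nu_*B_J\le A_J$.

By Lemma 6, every completed top-level call lowers $F$ by at least $\nu_*$ times the number of rounds it uses. The completed calls therefore use at most $\Delta/\nu_*$ rounds in total, and the algorithm must stop. The last call uses fewer than $2^{J+1}\le4\sqrt N$ rounds. The total is at most
$$216\,Ne^{-\rho\sqrt J/34}+4\sqrt N\le220\,Ne^{-\rho\sqrt{\log N}/41}.$$
Here we used $J\ge0.72\log N$, $\rho\le1$ and $N\ge2$. ∎

## D Special Cases of Theorems 1 and 2

### D.1 Proof of Corollary 1

Let $F$ be the hard function from Theorem 1. Put $a_i=(p_i/w_i-1)/\chi^2$ and $F_i=a_iF$. Then
$$\sum_iw_ia_i=0,\qquad\sum_ip_ia_i=1,\qquad\sum_iw_ia_i^2=\chi^{-2}.$$
So the surrogate is zero, the true objective is $F$, and the left side of (1) is at most $\zeta^2/\chi^2=\kappa^2$. The individual replies are known multiples of $(F(x),\nabla F(x))$, so they carry no further information. ∎

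### D.2 Proof of Corollary 2

Here $h=p_1(F_1-\widetilde F)$, and one evaluation by client $1$ is one consistent round. Assumptions 1 and 3 hold with $\delta=2p_1L$ and $\zeta=p_1\kappa$. Theorem 2 gives the upper bound.

For the lower bound, take $F$ from Theorem 1 with $\delta=p_1L$ and $\zeta=p_1\kappa$. Set $F_1=F/p_1$ and $F_i=0$ for $i>1$. ∎

### D.3 Proof of Corollary 3

Apply Theorems 1 and 2 with $\widetilde F=0$ and $\delta=L$. If $\rho\sqrt{\log N}$ stays bounded as $N\to\infty$, then eventually $\rho\le c$, and both bounds are $\Theta(N)$. If it is unbounded, Theorem 2 gives $o(N)$ along a subsequence. ∎
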